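# Aligning Gaussian Mixture Processes: Optimal Error Exponents and a Smoothness Barrier for Matérn Tracks on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process mixture that is fitted input by input must decide which local components belong to the same latent function. We study how reliably this can be done. A fixed number $K\ge2$ of independent tracks from an interval to $\mathbb R^p$ share a known Matérn prior of smoothness $\nu$, and we observe their exact but unordered values at $N$ equally spaced inputs. Put $\Delta=p(\nu+\frac12)^2/2$.

If $\Delta<1$, no method aligns most inputs with probability tending to one. For scalar outputs this is the range $\nu<\sqrt2-\frac12$. If $\nu>\nu_*$, where $\nu_*<1/p$ for $p\ne2$ and $\nu_*=\frac12$ for $p=2$, the optimal failure probability is $N^{1-\Delta+o(1)}$, and posterior sampling attains it. This range includes some nowhere differentiable scalar tracks. For repairing an initial labeling with a bounded number of label switches, $\Delta=1$ is the exact threshold. For unrestricted alignment with $p\neq2$, we leave open the smoothness values between the two bounds.

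## 1 Introduction

A multimodal Gaussian process (GP) model describes the response at each input by a mixture whose $K$ component means are independent GPs. We call these latent functions *tracks*. Data at one input can reveal the component means, but not their labels. One GP per component can therefore be trained only after the local components have been matched across inputs.

The Generalized Gaussian Mixture Process (GGMP) of Tekriwal et al. (2026) does this matching by sorting or by sequential assignment. Its authors note that these rules can fail when tracks cross, and they suggest averaging over permutations as a remedy. This raises two questions. Do the data determine the labels at all? If so, how reliable is the best alignment?

We study both questions under the model's own prior. We assume a one-dimensional input, a fixed $K\geq2$, and a known Matérn kernel common to all tracks and to all $p$ output coordinates. Local fits are exact, and the mixture has equal weights and a shared variance. The answers are governed by one number,

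$$\Delta=\frac p2\Big(\nu+\frac12\Big)^2 ,$$

which measures how fast the mutual information between the past and future of a track grows as the grid is refined. Our contributions are the following.

- **A smoothness barrier.** If $\Delta<1$, every alignment method fails with probability bounded away from zero. Even the exact conditional density at every input does not identify the tracks.

- **The optimal error exponent.** For $\nu>\nu_*$, the smallest probability of misaligning a fixed fraction of the inputs is $N^{1-\Delta+o(1)}$. Here $\nu_*<1/p$ unless $p=2$, when $\nu_*=\frac12$. The exponent is quadratic in the smoothness, and sampling the permutations from their posterior attains it.

- **An exact threshold for repair.** Suppose an initial labeling has a bounded number of switches at unknown places. It can be repaired with failure probability $N^{1-\Delta+o(1)}$ whenever $\Delta>1$. If $\Delta<1$, even one switch cannot in general be repaired.

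## 2 Related Work

### 2.1 Identifiability of mixtures of regressions

Overlapping mixtures of GPs were proposed for data association by Lázaro-Gredilla et al. (2012). Relabeling within a single mixture is treated by Stephens (2000).

Known identifiability theorems for crossing curves use derivatives or weights. Huang et al. (2013) require differentiable curves that cross transversally, and Kitamura and Laage (2018) use a related non-parallel condition. Aragam and Yang (2023) allow continuous curves, but require distinct weights and countably many crossings.

None of these results covers scalar Matérn tracks with $\nu<1$ and equal weights. Such tracks are nowhere differentiable, and with positive probability two of them meet on a set of Hausdorff dimension $1-\nu$ (Adler, 1981). At $\nu=\frac12$, the reflection principle shows that scalar tracks are not identifiable. We show that non-identifiability persists up to $\sqrt2-\frac12\approx0.914$, and that identifiability holds before differentiability is reached.

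### 2.2 Planted matching and tracking

Chertkov et al. (2010) posed particle tracking as a planted matching problem. For independent edge weights, Ding et al. (2023) located the recovery threshold through a Hellinger affinity. Kunisky and Niles-Weed (2022) analyzed geometric matching between two snapshots and asked what can be gained by processing all snapshots together. These works let the number of particles grow. We fix it and refine the grid, so the difficulty comes from dependence across scales.

### 2.3 Tools

The link between past–future information and the strong Szegő theorem is classical (Ibragimov and Rozanov, 1978). Our determinant bounds are of Fisher–Hartwig type (Widom, 1973; Claeys et al., 2011), and we prove the uniform version that we need. We also use the finite-range decomposition of Bauerschmidt (2013).

The lower bound adapts the truncation under a rooted measure used for Gaussian multiplicative chaos (Berestycki, 2017). The upper bound compares two conditionally independent copies, as Garban and Sepúlveda (2020) do for the Gaussian free field. Its slowly changing block tolerances follow Newman and Schulman (1986) and Duminil-Copin et al. (2024).

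## 3 Approach

### 3.1 Model and alignment error

Fix $K\ge2$, $p\ge1$ and $\nu,\kappa>0$, and put $s=\nu+\frac12$. The $Kp$ coordinates of the tracks $f_1,\dots,f_K:[0,1]\to\mathbb R^p$ are independent centered stationary GPs with spectral density $(\kappa^2+\xi^2)^{-s}$. A common amplitude would play no role. Write

$$F_i=\big(f_1(i/N),\dots,f_K(i/N)\big),\qquad i=1,\dots,N .$$

A *pattern* $\pi$ assigns a permutation $\pi_i\in\mathfrak S_K$ to each site $i$, and acts by $(\pi F)_i=\pi_iF_i$. It has a *switch* at $i$ if $\pi_i\ne\pi_{i+1}$.

Fix $\gamma\in(0,\frac16)$. A pattern is *aligned* if it takes one value on at least $(1-\gamma)N$ sites. An estimate is *correct* if it equals $\pi F$ for an aligned pattern $\pi$. We study two error probabilities.

- The **alignment error** $e_N$ is the smallest probability of an incorrect estimate, among estimators that see only the unordered entries of each $F_i$.
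- The **repair error** $e_N^{(m)}$ concerns estimators that see $\Pi_0F$, where $\Pi_0$ is a random pattern with at most $m$ switches that may depend on $F$. It is the supremum, over the conditional law of $\Pi_0$ given $F$, of the smallest probability of an incorrect estimate.

Since $\Pi_0F$ reveals the unordered entries, $e_N^{(1)}\le e_N^{(m)}\le e_N$ for $m\geq1$.

### 3.2 Main results

**Theorem 1 (Limits of alignment).** Let $\Delta=ps^2/2$.

1. If $\Delta<1$, then $\liminf_{N}e_N\ge\liminf_N e_N^{(1)}>0$.
2. If $\Delta>1$, then $e_N^{(m)}=N^{1-\Delta+o(1)}$ for every fixed $m\ge1$.
3. There is $\nu_*=\nu_*(K,p,\kappa)$, with $\nu_*<1/p$ if $p\ne2$ and $\nu_*=\frac12$ if $p=2$, such that every $\nu>\nu_*$ satisfies $\Delta>1$ and
$$e_N=N^{1-\Delta+o(1)}.$$

The upper bounds are attained by drawing $F$ from its posterior distribution.

The theorem also applies to the joint multimodal GP model, which has one noisy observation per input. Let the inputs $x_i$ be independent and uniform on $[0,1]$, and let $y_i$ be drawn from

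$$\frac1K\sum_{k=1}^K\mathcal N\big(f_k(x_i),\sigma_0^2I_p\big),$$

with $\sigma_0>0$ known. Let $[f]$ denote the tracks up to one global permutation, with the uniform metric.

**Corollary 2 (Identifiability and consistency).** If $\nu>\nu_*$, then $[f]$ is almost surely a function of the conditional density, and its posterior is consistent for prior-almost every $f$. If $\Delta<1$, then $[f]$ is not almost surely such a function, and no estimator of $[f]$ is consistent in probability under the prior.

The proofs are in Appendices A and B. We first outline them.

### 3.3 The cost of one switch

Swap two tracks to the right of a site. The Hellinger affinity between the original and swapped laws is $e^{-pI}$, where $I$ is the mutual information between the two sides of one scalar coordinate. On a grid of $N$ sites, $I$ grows like $\frac{s^2}2\log N$. Each possible switch therefore has affinity about $N^{-\Delta}$, and there are about $N$ places for it.

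To turn this count into a lower bound, we must show that the undetectable switches do not all occur on a rare event. An exact formula for two cuts reduces this to controlling the interaction between the two outer pieces (Appendix B.1).

### 3.4 From one switch to arbitrary patterns

A union bound over all patterns is too weak. For example, when $p\nu<1$ the affinities of single-site errors already have a divergent sum.

We instead assign to each set of patterns a cost that bounds its probability and is submultiplicative over disjoint regions. A mislabeled block contains either two separated mislabeled sub-blocks, or one sub-block with a different labeling on each side. This gives a quadratic recursion whose linear term contracts when $\Delta>1$. It closes for any bounded number of switches. It closes for arbitrary patterns once the cost is small at a single scale, which we verify for $\nu>\nu_*$ (Appendix B.2).

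## 4 Consequences for Common Kernels

Table 1 evaluates Theorem 1.

| | $\nu=\frac12$ | $\nu=1$ | $\nu=\frac32$ | $\nu=\frac52$ |
|---|---|---|---|---|
| $p=1$ | does not vanish | $N^{-1/8}$ | $N^{-1}$ | $N^{-7/2}$ |
| $p=2$ | critical ($\Delta=1$) | $N^{-5/4}$ | $N^{-3}$ | $N^{-8}$ |
| $p=3$ | $N^{-1/2}$ | $N^{-19/8}$ | $N^{-5}$ | $N^{-25/2}$ |

*Table 1: The optimal alignment error $e_N$, up to factors $N^{o(1)}$.*

For scalar outputs, sorting fails with probability bounded away from zero at every smoothness. Indeed, the prior gives positive probability to two tracks lying in opposite orders on $[0,\frac13]$ and $[\frac23,1]$. For $\nu>\nu_*$, posterior sampling removes this error floor and has the best possible exponent. For $\nu<\sqrt2-\frac12$, no method removes it.

## 5 Discussion and Conclusion

### 5.1 Limitations and future directions

For $p\ne2$, we do not determine whether unrestricted alignment is possible when $\sqrt{2/p}-\frac12\le\nu\le\nu_*$, and our $\nu_*$ is not explicit. For scalar outputs this window lies inside $(0.914,1)$. The exact threshold $\Delta=1$ is proved for repair in every output dimension, and for unrestricted alignment only when $p=2$. We do not decide whether the errors vanish at $\Delta=1$.

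The rates assume exact local fits. The lower bounds also hold for noisy fits of the unordered values, but the optimal dependence on the number of replicates remains open. Unequal weights or variances can carry label information that our model excludes. Finally, we make no claim about the computational cost of posterior sampling.

### 5.2 Summary

For Matérn tracks on an interval, past–future information sets a limit on every alignment method. It makes alignment impossible for $\Delta<1$, and it gives the optimal error exponent for $\nu>\nu_*$.

## Appendix A. Matérn Processes: Background and Estimates

**Conventions.** Constants $c,C>0$ depend only on $K,p,\kappa,\nu$. They can be chosen uniformly for $\nu$ in a compact subset of $(0,\infty)$. Fix an integer $d$ with $d\ge s$ on that subset.

Let $\mathrm{Mat}(\epsilon)$ be the scalar stationary GP on $\mathbb R$ with spectral density $(\epsilon^2+\xi^2)^{-s}$ with respect to $d\xi/2\pi$. Throughout, $0<\epsilon\le C$. If $f\sim\mathrm{Mat}(\epsilon)$, then $b^{-\nu}f(b\,\cdot)\sim\mathrm{Mat}(b\epsilon)$. We may therefore take the inputs to be $1,\dots,N$ and set $\epsilon=\kappa/N$.

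Put $z=e^{i\omega}$ and $\rho=e^{-\epsilon}$. Integrals over the circle use $d\omega/2\pi$. On $\mathbb Z$, the process has spectral density

$$S_\epsilon(\omega)=\sum_{j\in\mathbb Z}\big(\epsilon^2+(\omega+2\pi j)^2\big)^{-s}=:|1-\rho z|^{-2s}e^{g(\omega)} .$$

Let $\lambda_\epsilon=\int\log S_\epsilon=\hat g_0$, and let $A_j$ be the Fourier coefficients of $1/S_\epsilon$. Write $D_n(w)$ for the $n\times n$ Toeplitz determinant with symbol $w$, and $\Sigma_{W|O}$ for the covariance of $f_W$ given $f_O$.

### A.1 The sampled spectrum

**Lemma 3.** We have $S_\epsilon\ge c$ and $0\le\lambda_0-\lambda_\epsilon\le s\epsilon$. Moreover,

$$\sum_j(1+|j|)|\hat g_j|\le C,\qquad |A_j|\le C(1+|j|)^{-1-2s}.$$

*Proof.* The first bound follows from the term $j=0$. The second follows by integrating the logarithm of $1\le S_0/S_\epsilon\le(1+\epsilon^2/\omega^2)^s$.

On $|\omega|\le3\pi/2$, write $S_\epsilon=(1+uv)/u$, where $u=(\epsilon^2+\omega^2)^s$ and $v>0$ is the sum over $j\ne0$. All derivatives of $v$ are uniformly bounded, and $|u^{(m)}|\le C_m(\epsilon+|\omega|)^{2s-m}$. With $\zeta=\omega+i\epsilon$,

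$$g=s\log\Big(\rho\,\Big|\frac{\sin(\zeta/2)}{\zeta/2}\Big|^2\Big)+\log(1+uv).$$

Hence $|g|\le C$ and $|g''|\le C(1+|\omega|^{2s-2})$. Since $2s>1$, the function $g''$ is bounded in $L^q$ for some $q\in(1,2]$. The Hölder and Hausdorff–Young inequalities then bound $\sum_j|j||\hat g_j|$.

Finally, the $m$-th derivative of $1/S_\epsilon=u/(1+uv)$ is at most $C_m(\epsilon+|\omega|)^{2s-m}$. Take $m>2s+1$. If $|j|\ge1/\epsilon$, then $m$ integrations by parts give $|A_j|\le C|j|^{-m}\epsilon^{2s+1-m}\le C|j|^{-1-2s}$. If $1\le|j|<1/\epsilon$, smoothly cut off the region $|\omega|\le1/|j|$, which contributes $O(|j|^{-1-2s})$, and integrate the remainder by parts. ∎

### A.2 Toeplitz determinants

We use two published identities. The first is Gessel's (1990):

$$D_n\big(|1-\rho z|^{2\alpha}\big)=\sum_{\mu:\ \ell(\mu)\le n}\rho^{2|\mu|}\,\mathsf s_\mu^2\qquad(\alpha\in\mathbb R,\ 0\le\rho<1).\tag{1}$$

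The sum is over partitions with at most $n$ parts, and $\mathsf s_\mu$ is the Schur function with all power sums set to $-\alpha$. By the Cauchy identity, the sum without the restriction on parts is $(1-\rho^2)^{-\alpha^2}$. The second identity (Keating and Snaith, 2000) is

$$D_n\big(|1-z|^{2\alpha}\big)=\prod_{j=1}^n\frac{\Gamma(j)\Gamma(j+2\alpha)}{\Gamma(j+\alpha)^2}\asymp n^{\alpha^2}\qquad(\alpha\ge0).\tag{2}$$

**Lemma 4.** Let $|\alpha|\le d$, $n\ge\max(1,-\alpha)$ and $|t|\le1$. Then

$$\log D_n\big(|1-\rho z|^{2\alpha}e^{tg}\big)\ge nt\lambda_\epsilon+\alpha^2\log(n\wedge\epsilon^{-1})-C .$$

If $\alpha\ge0$, the reverse inequality holds with $+C$ in place of $-C$.

*Proof.* **Step 1 (The case $t=0$).** In (1), keep only the partitions with $|\mu|\le n':=n\wedge\lfloor1/\epsilon\rfloor$. All of these have at most $n$ parts, so the Cauchy identity gives

$$D_n\ge e^{-2}\binom{n'+\alpha^2}{n'}\ge c\,(n\wedge\epsilon^{-1})^{\alpha^2}.$$

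Dropping the restriction on parts gives $D_n\le C\epsilon^{-\alpha^2}$. The series increases with $\rho$, so for $\alpha\ge0$ identity (2) also gives $D_n\le Cn^{\alpha^2}$.

**Step 2 (Dependence on $t$).** Let $w_t=|1-\rho z|^{2\alpha}e^{tg}$. In $L^2(w_t)$, let $P$ be the projection onto polynomials of degree less than $n$, and let $U$ be multiplication by $z$. Then

$$\frac{d}{dt}\log D_n(w_t)=\sum_j\hat g_j\operatorname{tr}(PU^jP).$$

The term $j=0$ is $n\lambda_\epsilon$. By Lemma 3 and conjugation, it suffices to show that $|\operatorname{tr}(PU^jP)|\le Cj$ for $j\ge1$.

The operator $(1-P)UP$ has rank at most one. So $PU^jP-(PUP)^j$ is a sum of $j-1$ contractions of rank at most one, and its trace has modulus at most $j$.

The eigenvalues of $PUP$ are the zeros $z_l$ of the monic orthogonal polynomial $\Phi_n$, which lie in the open unit disk. Therefore

$$\int\log|\Phi_n|^2=0,\qquad \sum_lz_l^j=-j\int z^j\log|\Phi_n|^2 .$$

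The first identity gives

$$\int\big|\log|\Phi_n|^2\big|=2\int\log^+|\Phi_n|^2\le2\int|\Phi_n|^2w_t+2\int|\log w_t|.$$

The last integral is bounded. So is the one before it, because $\Phi_n$ has norm at most that of $z^{n-m}(z-\rho)^m$, where $m=\lceil\max(0,-\alpha)\rceil$. Thus $|\sum_lz_l^j|\le Cj$. ∎

### A.3 Conditioning on distant sites

**Lemma 5.** Let $f\sim\mathrm{Mat}(\epsilon)$, and let $W,O\subset\mathbb R$ be finite sets at distance greater than $\ell\ge1$. Then $\Sigma_{W|O}$ dominates, as a quadratic form, the covariance of $\mathrm{Mat}(\epsilon')$ on $W$, where $\epsilon'^2=\epsilon^2+C/\ell^2$.

*Proof.* We use Bauerschmidt's construction. Choose an even function $\varphi\ge0$ with $\varphi(0)>0$ and Fourier transform in $C_c^\infty(-1,1)$. Normalize it so that $\chi(u)=\int_0^ut^{2s-1}\varphi(t)\,dt$ tends to $1$ as $u\to\infty$. With $\zeta=(\epsilon^2+\xi^2)^{1/2}$, put

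$$S'(\xi)=\zeta^{-2s}\chi(\ell\zeta)=\int_0^\ell t^{2s-1}\varphi(t\zeta)\,dt\le\zeta^{-2s}.$$

As a function of $\xi$, $\varphi(t\zeta)$ is entire of exponential type at most $t$. By the Paley–Wiener theorem, the covariance with spectral density $S'$ vanishes beyond distance $\ell$.

Write $f=f'+f''$ with independent summands, where $f'$ has spectral density $S'$. Then $f'_W$ is independent of $(f'_O,f'')$, so $\Sigma_{W|O}\succeq\operatorname{Cov}(f'_W)$.

We have $\chi(u)\ge cu^{2s}$ near zero and $1-\chi(u)=O(u^{-4})$ at infinity. Hence $\chi(u)\ge(1+C/u^2)^{-s}$ for a large enough $C$. This gives $S'\ge(\zeta^2+C/\ell^2)^{-s}$. ∎

### A.4 Information across a cut

**Lemma 6.** Let $n\ge2d$ and $f\sim\mathrm{Mat}(\epsilon)$ with $\epsilon\le\kappa/n$. Let $L,G,R$ be consecutive intervals of $n$, $2$ and $n$ integers. Let $O\subset\mathbb R\setminus L$ be finite and at distance greater than $n$ from $R$. Then

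$$I(f_L;f_R\mid f_O)\ge\frac{s^2}2\log n-C .$$

*Proof.* Write $h(W|O)=\frac12\log\det\Sigma_{W|O}$. Apply Lemma 5 with $\ell=n$, so that $\epsilon'\asymp1/n$. Lemma 4 with $\alpha=-s$, together with Lemma 3, gives

$$h(R|O)\ge\frac n2\lambda_0+\frac{s^2}2\log n-C .$$

Next, $h(R|L\cup O)\le h(R|L)=h(G\cup R|L)-h(G|L\cup R)$. Since $S_\epsilon\ge c$, we have $h(G|L\cup R)\ge-C$.

Let $y$ be obtained from $f$ by applying the filter $f_i\mapsto f_i-\rho f_{i-1}$ a total of $d$ times. Its spectral density is $w=|1-\rho z|^{2(d-s)}e^g$. Given $f_L$, the map from $f_{G\cup R}$ to $y_{G\cup R}$ is affine with determinant one. The last $n-d$ values of $y$ on $L$ are functions of $f_L$. By Lemmas 3 and 4,

$$h(G\cup R|L)\le\frac12\log\frac{D_{2n+2-d}(w)}{D_{n-d}(w)}\le\frac n2\lambda_0+C .$$

The mutual information equals $h(R|O)-h(R|L\cup O)$, which proves the claim. ∎

## Appendix B. Proofs of the Main Results

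### B.1 Lower bounds in Theorem 1

We show that $e_N^{(1)}\ge c$ for large $N$ if $\Delta<1$, and that $e_N^{(1)}\ge N^{1-\Delta-o(1)}$ if $\Delta\ge1$.

**Step 1 (Reduction to signs).** In this subsection, $f$ denotes the difference of the first two tracks divided by $\sqrt2$, and $f_i\in\mathbb R^p$ is its value at site $i$. It is independent of their sum and of the other tracks. Swapping the two tracks after site $t$ is the map $\tau_t$ that negates $f_i$ for $i>t$.

Let $T=\mathbb Z\cap[N/3,2N/3]$. The entries of each $F_i$ are almost surely distinct, and $1-2\gamma>\frac23$. Hence, for $t\in T$, no estimate is correct for both $F$ and $\tau_tF$.

Let $V=[-M,M]\cap\mathbb Z$ with $M\ge2N$, and let $A_V=(A_{i-j})_{i,j\in V}$. Let $P_V$ be the centered Gaussian law on $(\mathbb R^p)^V$ with precision $A_V\otimes I_p$. For fixed $N$, its marginal on $[1,N]$ converges in total variation to the law of $f$ as $M\to\infty$. It therefore suffices to prove the bounds under $P_V$ for all large $M$, with constants independent of $M$.

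**Step 2 (One and two cuts).** Define

$$X_t=\sum_{i\le t<j}A_{j-i}\langle f_i,f_j\rangle,\qquad Z_t=E_{P_V}e^{X_t},\qquad dQ_t=Z_t^{-1}e^{X_t}\,dP_V .$$

The factor $e^{X_t}$ removes the interactions across $t$. Under $Q_t$ the two sides are therefore independent and centered, and $Q_t$ is $\tau_t$-invariant.

Lemma 4 gives $D_n(1/S_\epsilon)\asymp e^{-n\lambda_\epsilon}(n\wedge N)^{s^2}$. Hence, for $t\in T$,

$$Z_t=\Big(\frac{\det A_V}{\det A_{[-M,t]}\,\det A_{(t,M]}}\Big)^{p/2}\asymp N^{-\Delta}.\tag{3}$$

For $u\in T$, let $Y_u$ be the sum of $A_{j-i}\langle f_i,f_j\rangle$ over $i\le t\wedge u$ and $j>t\vee u$. The expression $X_t+X_u-Y_u$ counts each interaction between the three resulting intervals once. The same determinant calculation gives

$$E_{Q_t}e^{X_u-Y_u}\le C(1+|u-t|)^{-\Delta}.\tag{4}$$

**Step 3 (The outer interaction).** We claim that for every $\eta>0$ there is a constant $C_\eta$ such that, with $Q_t$-probability at least $\frac78$,

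$$Y_u\le C_\eta+\eta\log\frac N{1+|u-t|}\qquad\text{for all }u\in T.\tag{5}$$

By reflection it is enough to treat $u\ge t$, with probability $\frac{15}{16}$.

Let $\psi_l$ be the Taylor coefficients of the outer factor of $S_\epsilon$,

$$(1-\rho z)^{-s}\exp\Big(\hat g_0/2+\sum_{j\ge1}\hat g_jz^j\Big).$$

The norm $\sum(1+|j|)|\hat g_j|$ is submultiplicative, so the exponential has bounded norm by Lemma 3. It follows that $|\psi_l|\le C(1+l)^{s-1}$.

As $M\to\infty$, the matrix $A_{(t,M]}^{-1}$ increases, in the sense of quadratic forms, to the covariance given the infinite past. For $j\le j'$, the entry of that covariance at $(t+j,t+j')$ is $\sum_{l<j}\psi_l\psi_{l+j'-j}$. Also $\sum_l\psi_l^2=\int S_\epsilon\le CN^{2\nu}$. Thus, for large $M$, each coordinate satisfies under $Q_t$

$$\operatorname{Var}f_{t+j}\le C(j\wedge N)^{2\nu},\qquad|\operatorname{Cov}(f_{t+j},f_{t+j'})|\le C(jj')^\nu(j/j')^{1/2}\quad(j\le j'\le N).$$

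The covariance bound follows from the sum when $j'\ge2j$, and from Cauchy–Schwarz otherwise. The same bounds hold on the left of $t$.

Write $Y_{t+n}=\sum_{j>n}\xi_j$, where

$$\xi_j=\langle f_{t+j},y_j\rangle,\qquad y_j=\sum_{i\ge1}A_{i+j-1}f_{t+1-i}.$$

By Lemma 3, $\|y_j\|_{L^2}\le Cj^{-2s}(j\wedge N)^\nu$. The two sides are independent, so

$$\|\xi_j\|_{L^2}\le\frac Cj\Big(1\wedge\frac Nj\Big)^{2\nu},\qquad|E\xi_j\xi_{j'}|\le\frac C{jj'}\Big(\frac j{j'}\Big)^{1/2}\quad(j\le j'\le N).$$

For $k\geq0$, put

$$H_k=\sum_{j>N2^{-k}}\xi_j,\qquad H_k'=\sum_{N2^{-k-1}<j\le N2^{-k}}|\xi_j|.$$

Then $EH_k^2\le C(k+1)$ and $E(H_k')^2\le C$. Since $H_k$ is a centered Gaussian quadratic form, $EH_k^4\le C(k+1)^2$. For any $\eta'>0$, Markov's inequality gives

$$Q_t\big(\exists k:\ |H_k|+H_k'>b+\eta'k\big)\le C\sum_{k\ge0}\Big[\frac{(k+1)^2}{(b+\eta'k)^4}+\frac1{(b+\eta'k)^2}\Big].$$

The right side tends to zero as $b\to\infty$. If $N2^{-k-1}<n+1\le N2^{-k}$, then $|Y_{t+n}|\le|H_k|+H_k'$. Taking $\eta'=\eta\log2$ proves (5).

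**Step 4 (An undetectable switch).** Let $\Xi(f)=\sum_{u\in T}e^{X_u}$. By (4), (5) and Markov's inequality, there is a constant $C'_\eta$ such that

$$Q_t(\Xi>\Xi_0)\le\frac14\quad\text{for all }t\in T,\qquad\text{where }\ \Xi_0=C_\eta'N^\eta\sum_{n=1}^Nn^{-\Delta-\eta}.$$

Define

$$q_t(f)=\Xi_0^{-1}e^{X_t(f)}\,\mathbf 1\{\Xi(f)\le\Xi_0,\ \Xi(\tau_tf)\le\Xi_0\}.$$

Then $\sum_{t\in T}q_t\le1$. The measure $q_t\,dP_V$ is $\tau_t$-invariant and has mass at least $Z_t/(2\Xi_0)$.

Produce the initial labeling as follows. Select $t$ with probability $q_t(f)$, and then apply $\tau_t$ with probability $\frac12$. If no site is selected, reveal $F$. This labeling has at most one switch.

Given the selected $t$ and the revealed array, the two possible values of $F$ are equally likely. No estimate is correct for both. By (3), every estimator fails with probability at least

$$\sum_{t\in T}\frac{Z_t}{4\Xi_0}\ge c\,\frac{N^{1-\Delta}}{\Xi_0}.$$

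If $\Delta<1$, take $\eta=(1-\Delta)/2$, so that $\Xi_0=O(N^{1-\Delta})$. If $\Delta\ge1$, then $\Xi_0=O(N^\eta)$ for every $\eta>0$. This proves both lower bounds. ∎

### B.2 Upper bounds in Theorem 1

Let $\tilde F$ be a posterior sample. Then $F$ and $\tilde F$ both have the prior law, and $\tilde F=\Pi F$ for a random pattern $\Pi$. In the repair problem, $\Pi$ has at most $2m$ switches. We bound the probability that $\Pi$ is not aligned, using only these properties. Patterns are extended to $\mathbb Z$ arbitrarily, and all intervals below are intervals of integers.

**Step 1 (Costs).** Let $W,O\subset\mathbb Z$ be finite and disjoint, and let $\pi$ be a pattern on $W$. Put $\mu=\mathcal N(0,\Sigma_{W|O}\otimes I_{Kp})$, and define the Hellinger affinity

$$B(W,\pi\mid O)=\int\sqrt{d\mu\;d(\pi\mu)},\qquad B(\emptyset,\pi\mid O)=1 .$$

Gaussian conditional covariances do not depend on the conditioning values. A difference of means can only reduce the affinity of two Gaussians. Integrating over the values on $W'$ first therefore gives

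$$B(W\cup W',\pi\mid O)\le B(W,\pi\mid O)\,B(W',\pi\mid O\cup W).\tag{6}$$

For an interval $U$ and a set $\mathcal A$ of patterns, define

$$\operatorname{cost}_U(\mathcal A)=\inf\sum_j\alpha_j\sup_{O\cap U=\emptyset}B(W_j,\pi^j\mid O).$$

The infimum is over finite families with $\alpha_j\ge0$, $W_j\subset U$ and $\mathbf 1_{\mathcal A}\le\sum_j\alpha_j\mathbf 1\{\pi|_{W_j}=\pi^j\}$. The cost has four properties.

- **(a)** It is at most one and does not increase when $U$ grows. If $\mathbf 1_{\mathcal A}\le\sum\beta_j\mathbf 1_{\mathcal A_j}$ with $\beta_j\ge0$, then $\operatorname{cost}_U(\mathcal A)\le\sum\beta_j\operatorname{cost}_U(\mathcal A_j)$.
- **(b)** If $U',U''\subset U$ are disjoint, then $\operatorname{cost}_U(\mathcal A'\cap\mathcal A'')\le\operatorname{cost}_{U'}(\mathcal A')\operatorname{cost}_{U''}(\mathcal A'')$.
- **(c)** If $U'\subset U$ and $W\subset U\setminus U'$, then
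$$\operatorname{cost}_U(\{\pi|_W=\pi^0\}\cap\mathcal A)\le\sup_{O\cap U=\emptyset}B(W,\pi^0\mid O)\cdot\operatorname{cost}_{U'}(\mathcal A).$$
- **(d)** If $U\subset[1,N]$, then $\Pr(\Pi\in\mathcal A)\le\operatorname{cost}_U(\mathcal A)$.

Property (a) is immediate, and (b) and (c) follow from (6). For (d), take $O=\emptyset$. The law of $\tilde F_W$ restricted to the event $\{\Pi|_W=\pi\}$ is dominated by both $\mu$ and $\pi\mu$. Its mass is therefore at most $B(W,\pi\mid\emptyset)$.

**Step 2 (A single switch).** Write $U(t,r)=[t-r,t+r)$. We claim that

$$\operatorname{cost}_{U(i,r)}(\pi_i\ne\pi_{i+1})\le Cr^{-p\nu}\qquad(1\le r\le N).\tag{7}$$

By (a), we may assume that $r$ exceeds a large constant.

Choose a filter $(b_0,\dots,b_{2d-1})$ that annihilates polynomials of degree less than $d$ and has no vanishing sum over a nonempty proper subset. A generic annihilating filter works. Otherwise the indicator of some such subset would agree with a polynomial $q$ of degree less than $d$. Then $q^2-q$ would have $2d$ roots, forcing $q$ to be constant.

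Let $W=[i,i+2d)$, and let $O$ lie outside $U(i,r)$. The filter applied to one coordinate of one track has variance at most $C$, because its transfer function vanishes to order $d\ge s$ at zero. By Lemma 5, every nonempty proper partial sum of the filter has conditional variance at least

$$c\int_{|\xi|\le c/r}\big(Cr^{-2}+\xi^2\big)^{-s}d\xi\ge cr^{2\nu}.$$

Let $\pi$ be nonconstant on $W$. Some labeled component of $\pi F$ then draws on several independent tracks. Filtering it gives a linear functional whose variance under $\pi\mu$ is at least $q=cr^{2\nu}$ times its variance under $\mu$. Using $\pi^{-1}$ gives a functional with the opposite ratio.

For each output coordinate, the two covariance matrices thus have a generalized eigenvalue at least $q$ and another at most $1/q$. An eigenvalue $x$ contributes the factor $(2\sqrt x/(1+x))^{1/2}\le1$ to the affinity. Hence $B(W,\pi\mid O)\le(2q^{-1/2})^p$. Summing over the finitely many patterns on $W$ proves (7).

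**Step 3 (Different labels on two sides).** Suppose that $\pi=\sigma$ on $L$ and $\pi=\sigma'\ne\sigma$ on $R$. Let $Q\ne I_K$ be the permutation matrix of $\sigma\sigma'^{-1}$. Applying $\pi$ changes only the cross-covariance block, where $I_K$ is replaced by $Q$.

Let $x_i$ be the squared canonical correlations of $f_L$ and $f_R$ given $f_O$. Let $y_j\in[0,1]$ be the squared singular values of $(I_K+Q)/2$. Then $\sum_j(1-y_j)=(K-\operatorname{tr}Q)/2\ge1$. The Gaussian affinity formula and the inequality $1-xy\ge(1-x)^y$ give

$$B(L\cup R,\pi\mid O)^{2/p}=\prod_{i,j}\frac{1-x_i}{1-x_iy_j}\le\prod_i(1-x_i)=e^{-2I(f_L;f_R\mid f_O)}.\tag{8}$$

From now on assume $\Delta>1$, and fix $1<\beta<\beta_1<\Delta$. Let $a\ge2d$ be a large integer, and put $\Lambda=3a$. Let $\mathcal W(t,r)$ be the set of patterns for which there are $\sigma\ne\sigma'$ such that

- $\pi=\sigma$ on all but at most $r/4$ sites of $[t-(a+1)r,\,t-r)$, and
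- $\pi=\sigma'$ on all but at most $r/4$ sites of $[t+r,\,t+(a+1)r)$.

Each residue class modulo $r$ has $a$ sites in each of these intervals and two sites between them. At least half of the classes contain no exceptional site. So $\mathbf 1_{\mathcal W(t,r)}$ is at most $2/r$ times the sum, over classes and pairs $\sigma\ne\sigma'$, of the indicators of the exact patterns.

Suppose that $ar\le N$. After rescaling by $r$, Lemma 6 applies to each class, for any $O$ outside $U(t,\Lambda r)$. By (8), each exact pattern has affinity at most $Ca^{-\Delta}$. For large $a$, properties (a) and (c) therefore give, for every $\mathcal A$,

$$\operatorname{cost}_{U(t,\Lambda r)}\big(\mathcal W(t,r)\cap\mathcal A\big)\le\Lambda^{-\beta_1}\operatorname{cost}_{U(t,r)}(\mathcal A).\tag{9}$$

**Step 4 (The recursion).** An *$n$-block* is an interval $J=[jn,(j+2)n)$ with $j\in\mathbb Z$. Let $J'$ and $J^+$ be its enlargements by $n$ and by $2n$ sites on each side.

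Call $J$ *$\theta$-mixed* if $\pi$ differs from every fixed permutation on more than $\theta|J|$ of its sites. For $\theta\le\frac18$, an unmixed block has a unique *dominant* permutation. Two overlapping unmixed $n$-blocks have the same dominant permutation.

For $m\in\{0,1,\dots,\infty\}$, define

$$w^m(n,\theta)=\sup_{N\ge6n}\operatorname{cost}_{J^+}\big(J\text{ is }\theta\text{-mixed and }\pi\text{ has at most }m\text{ switches in }J'\big).$$

This does not depend on the position of $J$. It is nonincreasing in $\theta$, and $w^0=0$.

Fix any $\theta\in(0,\frac1{8a}]$. Put $\Lambda_k=6\Lambda^{\ell_0+k}$, with $\ell_0$ so large that

$$\sum_k\frac7{\Lambda_k}\le\theta,\qquad2\cdot6^{\beta_1}\Lambda_0^{\beta-\beta_1}\le\frac12 .$$

Given any $n_0\ge1$ and $\theta_0\in[0,\theta]$, set

$$n_{k+1}=\Lambda_kn_k,\qquad\theta_{k+1}=\theta_k+7/\Lambda_k,\qquad w_k^m=w^m(n_k,\theta_k).$$

Note that $\theta_k\le2\theta$. We claim that for $m\ge1$, with $\infty-1=\infty$,

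$$w_{k+1}^m\le\tfrac12\Lambda_k^{1-\beta}w_k^m+16\Lambda_k^2\,(w_k^{m-1})^2.\tag{10}$$

Let $J$ be a $\theta_{k+1}$-mixed $n_{k+1}$-block with at most $m$ switches in $J'$. Write $n=n_k$. Call an $n$-block $I$ *small* if $I^+\subset J'$, and judge small blocks with tolerance $\theta_k$. There are at most $4\Lambda_k$ small blocks, and at most $2\Lambda_k$ of them lie inside $J$.

*Case 1: two mixed small blocks have disjoint enlargements $I^+$.* Each contains a switch, so each has at most $m-1$ switches in its own $I'$. By (a) and (b), this case contributes at most the second term of (10).

*Case 2: there is no such pair.* Some small block $I\subset J$ is mixed. Otherwise all small blocks inside $J$ would share a dominant permutation, and tiling $J$ by them would show that $J$ is unmixed.

Let $t$ be the midpoint of $I$. Every mixed small block lies in $U(t,6n)$. The small blocks to the left of this interval therefore share a dominant permutation $\sigma$, and those to the right share one, $\sigma'$.

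At most seven tiles of $J$ meet $U(t,6n)$. If $\sigma=\sigma'$, then $J$ has at most $\theta_k|J|+14n=\theta_{k+1}|J|$ exceptional sites, which is a contradiction. Hence $\sigma\ne\sigma'$.

Now take $r=6n\Lambda^j$ with $0\le j<\ell_0+k$. Since $(a+1)r\le n_{k+1}/2$, the two intervals defining $\mathcal W(t,r)$ are tiled by unmixed small blocks. Each interval has at most $\theta_kar\le r/4$ exceptional sites, so $\mathcal W(t,r)$ holds.

Apply (9) at these scales, from $U(t,6n)\supset I^+$ up to $U(t,n_{k+1})\subset J^+$, and sum over $I$. This case contributes at most $2\Lambda_k(\Lambda_k/6)^{-\beta_1}w_k^m$, which proves (10).

Put $v_k^m=(n_k/n_0)^{\beta-1}w_k^m$. Then (10) becomes

$$v_{k+1}^m\le\tfrac12v_k^m+D\,(v_k^{m-1})^2,\qquad D=\sup_k\,16\Lambda_k^{1+\beta}(\Lambda_0\cdots\Lambda_{k-1})^{1-\beta}<\infty .$$

The constant $D$ does not depend on $n_0$ or $\theta_0$. We draw two conclusions.

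- **(R1)** Start from $n_0=1$ and $\theta_0=0$. Since $v_k^0=0$ and $v_0^m\le1$, induction on $m$ gives $w^m(n_k,\theta)\le C_mn_k^{1-\beta}$ for every finite $m$.
- **(R2)** Suppose $w^\infty(n_0,\theta)\le1/(2D)$ for some $n_0$. Starting there with $\theta_0=\theta$, the sequence $v_k^\infty$ stays at most $1/(2D)$. Hence $w_k^\infty\le(n_k/n_0)^{1-\beta}$.

**Step 5 (From blocks to the error).** Choose $\theta\le\gamma/4$, and let $k$ be the largest index with $n_k\le\gamma N/14$. Since $\log\Lambda_k=O(k)$ while $\log n_k$ grows like $k^2$, we have $n_k=N^{1-o(1)}$.

Consider the $n_k$-blocks with $J^+\subset[1,N]$. If none is $2\theta$-mixed, they share a dominant permutation, and disjoint ones among them cover all but $7n_k$ sites. Then $\Pi$ has at most $2\theta N+7n_k\le\gamma N$ exceptional sites, so it is aligned.

In the repair problem, (d) and (R1) now give

$$\Pr(\Pi\text{ is not aligned})\le\frac N{n_k}\,C_{2m}\,n_k^{1-\beta}=N^{1-\beta+o(1)}.$$

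Letting $\beta\uparrow\Delta$ and using Appendix B.1 proves part 2.

Part 3 follows in the same way from (R2), provided that its hypothesis holds for every $\beta$ and $\theta$. For this it suffices to prove the following property.

> **(P)** For every $\delta>0$ there is $n$ such that, for an $n$-block $J$, we have $\operatorname{cost}_{J^+}(\pi_i\ne\pi_{i'})\le\delta$ for all $i,i'\in J$ and all $N\ge6n$.

Indeed, in a $\theta$-mixed block more than $\theta|J|$ sites disagree with the first site. So (P) and (a) give $w^\infty(n,\theta)\le\delta/\theta$.

**Step 6 (Proof of (P)).** Note that

$$\Delta=p\nu+\frac p2\Big(\nu-\frac12\Big)^2 .$$

If $p\nu>1$, then $\Delta>1$. By (7), the cost of having any switch in $J$ is at most $Cn^{1-p\nu}$, so (P) holds. This gives part 3 for $p=2$.

Now let $p\ne2$. Then $\Delta>1$ on a compact neighborhood of $\nu=1/p$. Fix one choice of $\beta,\beta_1,a,\theta$ and $\ell_0$ that works throughout this neighborhood. The constants $D$ and $C_m$ are then uniform on it.

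The indicator of having more than $m$ switches in $J'$ is at most $1/m$ times the number of switches there. By (a) and (7),

$$w^\infty(n,\theta)\le w^m(n,\theta)+C_*\,n^{1-p\nu}/m .$$

Make three choices in order.

1. Choose $m$ with $2C_*/m\le1/(4D)$.
2. By (R1), choose $n_*$ with $w^m(n_*,\theta)\le1/(4D)$ throughout the neighborhood.
3. Choose $\nu_*<1/p$ in the neighborhood with $n_*^{1-p\nu_*}\le2$.

For $\nu_*<\nu\le1/p$, conclusion (R2) applies with $n_0=n_*$. Along the resulting scales,

$$\sum_j\Lambda_jw_j^\infty<\infty .$$

It remains to deduce (P). Let $J=[0,2n_k)$, $i\in J$ and $k_1<k$. For $k_1\le j\le k$, let $J_j$ be the interval of the form $[2hn_j,(2h+2)n_j)$ that contains $i$. These intervals are nested, and $J_k=J$.

Suppose that $\pi$ is constant on $J_{k_1}$, and that for each $k_1\le j<k$ no $n_j$-block inside $J_{j+1}$ is $\theta_j$-mixed. Then the dominant permutation passes from each $J_j$ to $J_{j+1}$. So $\pi_i$ is the dominant permutation of $J$.

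If $\pi_i\ne\pi_{i'}$, these conditions must fail for $i$ or for $i'$. By (a) and (7),

$$\operatorname{cost}_{J^+}(\pi_i\ne\pi_{i'})\le Cn_{k_1}n_k^{-p\nu}+4\sum_{j\ge k_1}\Lambda_jw_j^\infty .$$

Choosing first $k_1$ and then $k$ large proves (P). This completes the proof of Theorem 1. ∎

### B.3 Proof of Corollary 2

Let $\Phi$ be the map that sends $x$ to the multiset $\{f_1(x),\dots,f_K(x)\}$. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), so $\Phi$ and the conditional density determine each other.

The infinite data sequence determines $\Phi$ almost surely, and it is conditionally independent of $f$ given $\Phi$. By martingale convergence, the posterior of $[f]$ converges weakly, almost surely, to the law of $[f]$ given $\Phi$. If a consistent estimator exists, then $[f]$ is a function of the data sequence, and this limit is a point mass. It therefore suffices to decide whether $[f]$ is almost surely a function of $\Phi$.

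**The case $\nu>\nu_*$.** Let $\tilde f$ be a conditionally independent copy of $f$ given $\Phi$. On each grid, the two arrays have the prior law and differ by a pattern. Appendix B.2 applies to every such coupling and every $\gamma$. Passing to the limit in Riemann sums gives

$$\min_{\sigma\in\mathfrak S_K}\int_0^1\min\big(1,\|\tilde f(x)-\sigma f(x)\|\big)\,dx\le\gamma\quad\text{almost surely}.$$

Letting $\gamma\downarrow0$ and using continuity gives $[\tilde f]=[f]$. So the law of $[f]$ given $\Phi$ is a point mass.

**The case $\Delta<1$.** Suppose that $[f]$ were a function of $\Phi$. By continuity, the unordered values on the dyadic grids generate $\Phi$. Martingale convergence then shows that a posterior sample $\tilde f_N$, given the unordered grid values, satisfies

$$\min_\sigma\|\tilde f_N-\sigma f\|_\infty\to0$$

in probability along dyadic $N$.

This sample has the same unordered grid values as $f$. When the distance above is less than $\delta$, the sample therefore equals $\sigma f$ at every grid point where all tracks are more than $\delta$ apart. The expected fraction of the remaining grid points is $O(\delta^p)$. Letting $\delta\downarrow0$ gives $e_N\to0$ along dyadic $N$, which contradicts part 1 of Theorem 1. ∎
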